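\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\BI}{\mathcal{B}_I}
\newcommand{\Est}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{The Value of Unlabeled Data in Latent Variable Estimation\\ with an Arbitrary Dependency Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak supervision infers labels from the votes of $m$ noisy sources whose dependencies are usually unknown. How much does it cost to learn such a model without labels? For an Ising model in which each source depends on at most one other, Chen et al.\ (2021) bound the excess generalization error by quantities that do not vanish with the sample size $n$. We remove both the standing bias and the restriction on the graph. We prove that five informative sources identify the model even when every pair of them is dependent, and that four do not when the classes are balanced. For nonnegative dependencies of bounded total strength per source and source weights at least $h$, we show that the minimax excess error is $(\cosh h)^{-m}/n$ up to a polynomial in $m$. This holds for all $m\ge5$ and all $n$, with or without labels, and a polynomial-time algorithm attains it. As applications, the data value ratio converges to $1+O(m^3(\cosh h)^{-m})$, and an unlabeled dataset of any size can be given labels whose joint law with the votes is exponentially close to that of a hand-labeled dataset.
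\end{abstract}

\section{Introduction}

A practitioner who needs training labels can pay for them, or can infer them from cheap sources such as heuristics, crowd workers and language models. The second route requires learning how much to trust each source without ever seeing the truth. Standard estimators read this off from rates of agreement. Two sources may agree because both are right or because they share mistakes, so unknown dependencies bias these estimators.

\citet{chen} quantify this effect for an Ising model with $m$ sources and $d$ disjoint dependent pairs. They decompose the cross-entropy of the inferred labels and bound its terms. With labeled data, their bound has a standing inference bias $\BI$. With unlabeled data, their triplet estimator adds a second standing bias of order $d/m$. A median correction removes the second bias at an unspecified rate and leaves the first. Both unlabeled estimators need conditionally independent triples of sources. This leaves open what unlabeled data can achieve at best, and whether they suffice when no such triple exists.

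We answer both questions in the same model, with no restriction on the graph. We first replace triplets by \emph{quintuplets}. Five contrasts of observable log-probabilities cancel every pairwise dependency, and we prove that they determine five source weights uniquely. This gives an exact characterization of identifiability (Theorem~\ref{thm:id}).

Our main result (Theorem~\ref{thm:main}) determines the minimax excess error up to a polynomial in $m$, for every sample size. It has no standing bias, and it is the same for labeled and unlabeled data. We then compute exact asymptotic constants (Theorem~\ref{thm:const}). In particular, the parameter estimation term of Chen et al.\ can be brought down to its labeled value $m/(2n)$, up to a factor exponentially close to one. Table~\ref{tab:compare} compares the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Data & Graph & Bound on the excess error\\
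\midrule
Chen et al., Theorem 2 & labeled & matching & $\BI+m/(2n)+o(1/n)$\\
Chen et al., Theorem 3 & unlabeled & matching & $\BI+O(\varepsilon_{\max}d/m)+o(1)$\\
Chen et al., Proposition 1 & unlabeled & matching & $\BI+o(1)$\\
Theorem~\ref{thm:const} (naive Bayes inference) & unlabeled & any & $\BI+(1+Cm^3e^{-\kappa m})\,m/(2n)+o(1/n)$\\
Theorem~\ref{thm:main} & unlabeled & any & $Cm^7e^{-\kappa m}/n$ for all $n$\\
\bottomrule
\end{tabular}
\caption{Bounds for $n$ samples, with $\kappa=\log\cosh h$. The notation is defined in Section~\ref{sec:bg}.}
\label{tab:compare}
\end{table}

We give two applications. The data value ratio, whose estimate in Chen et al.\ grows linearly in $n$ under misspecification, has a finite limit once the data are used efficiently. In addition, one can construct labels that are nearly indistinguishable from true ones, however large the dataset.

\section{Related Work}

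\paragraph{Dependent Sources.}
Our setting and the data value ratio are due to \citet{chen}, who analyze the triplet method of \citet{fu}. \citet{cachay} bound the effect of a wrong dependency structure on the posterior. \citet{bala} use Ising models for language-model judges. They note that the Bayes rule is a linear vote when the couplings do not depend on the class, prove separations from rules that assume independence, and fit their models by EM. Our concern is whether, and how fast, that vote can be learned without labels.

\paragraph{Structure Learning.}
\citet{bach} learn dependencies by marginal pseudolikelihood, and \citet{varma} prove recovery guarantees that rely on sparsity. \citet{bresler} learn ferromagnetic models with hidden nodes of bounded degree, whereas our hidden node has degree $m$. \citet{sood} allow dense interactions shared by two mixture components. They require the label sequence to lie in a known set of subexponential size, which excludes i.i.d.\ labels.

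\paragraph{Identifiability.}
\citet{allman} obtain identifiability from three conditionally independent blocks. \citet{sv} characterize local identifiability of graphical models with one hidden binary node, and their condition includes three pairwise nonadjacent sources. Their models contain interactions of all orders. Theorem~\ref{thm:id} shows that with pairwise interactions, global identifiability needs no missing edge. We know of no earlier result of this kind.

\paragraph{Value of Labels.}
Comparing labeled and unlabeled samples through Fisher information is classical \citep{oneill,castelli}, as is the missing information identity \citep{louis}. \citet{gao} show that Chernoff information is the optimal exponent for label recovery with conditionally independent workers. Our $\kappa$ is the Chernoff information of one independent source of weight $h$.

\paragraph{Techniques.}
For large $m$ we combine pseudolikelihood \citep{besag} with stochastic gradient EM. The analysis follows the gradient stability argument of \citet{bwy} and the stochastic approximation bound of \citet{nemirovski}, with the usual median trick for confidence. Lemma~\ref{lem:var} is a variance bound of the kind used by \citet{dagan}, proved by conditional centering as in \citet{chatterjee}. The integral representation in Lemma~\ref{lem:logc} is suggested by the description of polygon spaces through triangle inequalities \citep{km}.

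\section{Background and Problem Setting}\label{sec:bg}

We describe the model, the inference rule and the error measure, and then recall the bounds that we improve.

\paragraph{Setup.}
Each data point has a label $Y\in\{\pm1\}$ and votes $\lambda\in\{\pm1\}^m$. A labeled dataset consists of $n$ i.i.d.\ copies of $(Y,\lambda)$. An unlabeled dataset contains only the votes.

\paragraph{Theoretical model.}
The joint law is
\begin{equation}\label{eq:model}
\Pr(Y,\lambda)\propto\exp\Big(\theta_YY+\sum_i\theta_i\lambda_iY+\sum_{i<j}\theta_{ij}\lambda_i\lambda_j\Big).
\end{equation}
We call $\theta=(\theta_1,\dots,\theta_m)$ the \emph{weights} and $\theta_{ij}=\theta_{ji}$ the \emph{couplings}, and write $\vartheta$ for both together. Let $p=p_\vartheta$ be the law of $\lambda$. The vector $Z=Y\lambda$ is independent of $Y$ and has law $\mu(z)\propto\exp(\theta\cdot z+\sum_{i<j}\theta_{ij}z_iz_j)$, while $\Pr(Y=y)\propto e^{\theta_Yy}$. The accuracies are $a_i=\E Z_i$. As in \citet{chen}, the class balance is known and the weights and couplings are nonnegative.

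\begin{assumption}\label{as}
Constants $0<h<W$ and the value $\theta_Y\in[-W,W]$ are known, and $\vartheta$ lies in
\[
\Theta_m=\Big\{\vartheta:\ \theta_i\ge h,\quad\theta_{ij}\ge0,\quad\theta_i+\sum_{j\ne i}\theta_{ij}\le W\ \text{ for all }i,j\Big\}.
\]
\end{assumption}

Every model with positive weights and nonnegative couplings satisfies these bounds for some $h,W$. The dependency graph is unknown and may be complete, and nonzero couplings may be arbitrarily small. We set $\kappa=\log\cosh h$. The letters $c,C$ denote positive constants that depend only on $h$ and $W$. Our bounds are thus uniform in $\theta_Y$. Balanced classes are the hard case, since otherwise $\E\lambda_i=a_i\tanh\theta_Y$ reveals the accuracies.

\paragraph{Inference.}
For $\beta\in\R^m$, define the soft label $\tau_\beta(\lambda)=\tanh(\theta_Y+\beta\cdot\lambda)$. The couplings cancel from the posterior, so $\E[Y\mid\lambda]=\tau_\theta(\lambda)$. Naive Bayes with estimated accuracies $\widetilde a_i$ uses $\beta_i=\artanh\widetilde a_i$. For an isolated edge $\{i,j\}$ we have $\artanh a_i=\theta_i+\artanh(\tanh\theta_{ij}\tanh\theta_j)$, so naive Bayes is biased even with exact accuracies. We therefore estimate $\theta$ itself.

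\paragraph{Evaluating the model.}
A learner maps a dataset to a function $\widetilde Y:\{\pm1\}^m\to[-1,1]$. Its excess generalization error is
\[
R^e=\E\Big[-\log\frac{1+Y\widetilde Y(\lambda)}2\Big]-H(Y\mid\lambda),
\]
where the expectation covers the dataset, the learner's randomness and a fresh point. The minimax errors $\mathcal R_L(n)$ and $\mathcal R_U(n)$ are the infima of $\sup_{\vartheta\in\Theta_m}R^e$ over all learners that use $n$ labeled or $n$ unlabeled points.

For naive Bayes, let $\widetilde p$ be the law of $\lambda$ under the fitted model, and let $\widetilde\mu_i$ be the law on $\{\pm1\}$ with mean $\widetilde a_i$. The chain rule for divergence gives
\begin{equation}\label{eq:decomp}
R^e=\underbrace{\KL\big(\mu\,\|\,\textstyle\bigotimes_i\mu_i\big)}_{\text{inference bias }\BI}
+\underbrace{\sum_i\E\,\KL(\mu_i\|\widetilde\mu_i)}_{\text{parameter estimation error }\Est}
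-\ \E\,\KL(p\|\widetilde p)\ \le\ \BI+\Est .
\end{equation}
This is the decomposition of \citet[Theorem 1]{chen}, written for a general graph and a normalized posterior. They use the empirical law of $\lambda$ in place of $\widetilde p$, but their bounds discard the last term and so apply to either version. When the graph is a matching with $d$ edges, they obtain $\Est=m/(2n)+o(1/n)$ from labeled data. For unlabeled data, their Theorem 3 states
\begin{equation}\label{eq:old}
R^e\le\BI+\varepsilon_{\max}\Big(\frac{c_1d}m+\frac{c_2}{\sqrt n}+\frac{c_3d}{mn}\Big)+\frac{c_4m}n+o(1/n),
\end{equation}
where $\varepsilon_{\max}=\max_{i\ne j}\Cov(Z_i,Z_j)$ and $c_1,\dots,c_4$ depend on the quality of the sources.

\section{Theoretical Results}

Section~\ref{sec:id} shows that unlabeled data determine the model. Section~\ref{sec:rate} gives the minimax rate, and Section~\ref{sec:const} gives exact constants. Proofs are in Appendix~\ref{app:proofs}.

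\subsection{The Quintuplet Method}\label{sec:id}

Let $g=\log\cosh$ and $\Lambda=\{\sigma\in\{\pm1\}^5:\sigma_1\cdots\sigma_5=1\}$. Any four coordinates of a uniform element of $\Lambda$ are independent fair signs. Hence
\begin{equation}\label{eq:cancel}
\sum_{\sigma\in\Lambda}\sigma_i=\sum_{\sigma\in\Lambda}\sigma_i\sigma_j\sigma_k=0\qquad\text{for all }i,j,k,\text{ distinct or not.}
\end{equation}
Suppose $m\ge5$ and fix a set $A$ of four sources. Let $\lambda^{A,\sigma}$ equal $(\sigma_1,\dots,\sigma_4)$ on $A$ and $\sigma_5$ elsewhere, and put
\[
p_{A,\sigma}=\Pr(\lambda=\pm\lambda^{A,\sigma}),\qquad x^A=\Big((\theta_i)_{i\in A},\ \sum_{j\notin A}\theta_j\Big).
\]
By \eqref{eq:model}, $\log p_{A,\sigma}$ is $g(\sigma\cdot x^A)$ plus a linear combination of $1$ and the products $\sigma_j\sigma_k$. So \eqref{eq:cancel} gives
\begin{equation}\label{eq:quint}
-\sum_{\sigma\in\Lambda}\sigma\log p_{A,\sigma}=\Phi(x^A),\qquad\text{where }\ \Phi(x):=-\sum_{\sigma\in\Lambda}\sigma\,g(\sigma\cdot x).
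\end{equation}
The left side is observable and the right side contains no couplings. The difficulty is to show that these five nonlinear equations have a unique positive solution. We prove that $\Phi$ is the gradient of a function that is log-concave on the positive orthant, and that its Jacobian determinant factors:
\begin{equation}\label{eq:det}
\det\nabla\Phi(x)=2^{12}\,\frac{\prod_{i=1}^5\sinh^3(2x_i)}{\prod_{\sigma\in\Lambda}\cosh(\sigma\cdot x)}.
\end{equation}
Together these facts imply uniqueness. The resulting theorem does not need Assumption~\ref{as}, and it allows each source a bias toward one class.

\begin{theorem}\label{thm:id}
Add terms $\sum_i\phi_i\lambda_i$ to the exponent in \eqref{eq:model}, and let all parameters, including $\theta_Y$, be unknown real numbers. The law of $\lambda$ determines them up to the relabeling $(\theta_Y,\theta)\mapsto(-\theta_Y,-\theta)$ if and only if at least five of $\theta_Y,\theta_1,\dots,\theta_m$ are nonzero.
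\end{theorem}

\subsection{Minimax Scaling of the Generalization Error}\label{sec:rate}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, for every $m\ge5$ and every $n\ge1$,
\[
c\,m^{-1/2}\,\frac{e^{-\kappa m}}n\ \le\ \mathcal R_L(n)\ \le\ \mathcal R_U(n)\ \le\ C\,m^7\,\frac{e^{-\kappa m}}n .
\]
The upper bound is attained by the algorithm of Appendix~\ref{app:alg}, which runs in time polynomial in $m$ and $n$. If $m\le4$ and $\theta_Y=0$, then $\inf_n\mathcal R_U(n)>0$.
\end{theorem}

We compare this with \eqref{eq:old}.
\begin{itemize}
\item \emph{Standing bias.} Both $\BI$ and the $d/m$ term are gone. The bound does not depend on the number of edges or on the smallest coupling, and it has no asymptotic remainder.
\item \emph{Rate.} A soft majority vote already has error at most $e^{-\kappa m}$, but it does not improve with data. The theorem gains the full factor $1/n$ without losing anything in the exponent.
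\item \emph{Optimality.} Neither $1/n$ nor $\kappa$ can be improved. The lower bound holds even for a learner that sees the labels and knows that the sources are conditionally independent. We do not determine the optimal power of $m$.
\end{itemize}

The cells in \eqref{eq:quint} become rare as $m$ grows, so the algorithm uses quintuplets only for $m$ below a constant. For larger $m$, Griffiths' inequality shows that every weight vector in $[h,W]^m$ yields nearly correct labels, whatever the graph. As a result, pseudolikelihood EM converges to the true parameter from any feasible starting point.

\subsection{Exact Constants}\label{sec:const}

Let $I_L$ and $I_U$ be the Fisher information matrices for $\vartheta$ of one labeled and one unlabeled point, and let $M=I_L-I_U$. Let $\hat\vartheta^L$ and $\hat\vartheta^U$ maximize the labeled and unlabeled likelihoods over the box
$\Theta^+=\{h/2\le\theta_i\le2W,\ |\theta_{ij}|\le2W\}$. Neither estimator knows the graph. Write $R_L^e(n)$ and $R_U^e(n)$ for the excess errors of the corresponding soft labels $\tau_{\hat\theta}$. We make no computational claim for these two estimators.

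\begin{theorem}\label{thm:const}
Under Assumption~\ref{as}, fix $m\ge5$ and $\vartheta\in\Theta_m$, and let $\delta_m=Cm^3e^{-\kappa m}$.
\begin{enumerate}
\item[(a)] $0\prec I_U\preceq I_L\preceq(1+\delta_m)I_U$.
\item[(b)] As $n\to\infty$, $nR^e_L(n)\to\frac12\tr(MI_L^{-1})$ and $nR^e_U(n)\to\frac12\tr(MI_U^{-1})$.
\item[(c)] Naive Bayes with the accuracies of the model $\hat\vartheta^U$ satisfies
\[
R^e\le\BI+\Est\le\BI+(1+\delta_m)\frac m{2n}+o(1/n).
\]
\end{enumerate}
\end{theorem}

Part (c) bounds exactly the quantity that \eqref{eq:old} bounds. So the improvement does not come only from changing the inference rule.

\section{Applications}

We apply these results to the choice between data types and to dataset construction. Assumption~\ref{as} holds throughout, and $m\ge5$.

\subsection{The value of labeled data}

Following \citet{chen}, let $f(n)$ be the least $n_L$ with $R_L^e(n_L)\le R_U^e(n)$, and let $V(n)=n/f(n)$ be the data value ratio. Their approximation of $V$ is linear in $n$ for triplets under misspecification and sublinear for medians. For the estimators of Section~\ref{sec:const}, we can compute the limit of $V$ itself.

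\begin{corollary}\label{cor:value}
For every $\vartheta\in\Theta_m$,
\[
\lim_{n\to\infty}V(n)=\frac{\tr(MI_U^{-1})}{\tr(MI_L^{-1})}\in\big[1,\ 1+Cm^3e^{-\kappa m}\big].
\]
\end{corollary}

With many sources, a labeled point is therefore worth almost exactly one unlabeled point, for any dependency graph.

\subsection{Constructing labeled datasets}

Split an unlabeled dataset $\lambda^1,\dots,\lambda^n$ into two halves, and run the algorithm of Theorem~\ref{thm:main} on each. Given the votes, draw labels $\widehat Y^t\in\{\pm1\}$ independently with means $\tau_{\hat\theta}(\lambda^t)$, where $\hat\theta$ comes from the half that does not contain $t$.

\begin{corollary}\label{cor:impute}
Let $P_n$ be the law of $n$ labeled points and $\widehat P_n$ the law of $(\widehat Y^t,\lambda^t)_{t\le n}$. For every $\vartheta\in\Theta_m$ and every $n\ge2$,
\[
\KL(P_n\|\widehat P_n)\le Cm^7e^{-\kappa m}.
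\]
\end{corollary}

By Pinsker's inequality, any procedure that takes votes and labels as input has the same output law on both datasets, up to $Cm^{7/2}e^{-\kappa m/2}$ in total variation. The bound does not depend on $n$, although the expected number of wrong labels grows linearly in $n$.

\section{Conclusion}

In the Ising label model with at least five informative sources, unknown dependencies cause no unavoidable bias. Unlabeled data attain the labeled minimax rate up to a polynomial in $m$, and the labeled asymptotic constant up to a factor $1+O(m^3e^{-\kappa m})$. The results rely on the interactions being pairwise. Our constants depend on $h$ and $W$, may be large, and come from compactness when $m$ is small, so we make no numerical claim for a small panel of sources. The optimal power of $m$ and adaptation to unknown $h,W$ remain open.

\appendix
\section*{Supplementary Materials}

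\section{Glossary}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\theta,\ \theta_{ij},\ \vartheta$ & Weights, couplings, and both together\\
$h,\ W,\ \kappa$ & Bounds in Assumption~\ref{as}, and $\kappa=\log\cosh h$\\
$Z,\ \mu,\ p$ & The vector $Y\lambda$, its law, and the law of $\lambda$\\
$\tau_\beta,\ \D(\beta)$ & The soft label $\tanh(\theta_Y+\beta\cdot\lambda)$, and its excess error for fixed $\beta$\\
$\eta(\beta)$ & $\E\sech^2(\theta_Y+\beta\cdot\lambda)$ under the true model\\
$g,\ \Lambda,\ \Phi$ & $\log\cosh$, the 16 sign vectors with product $1$, and the map in \eqref{eq:quint}\\
$\Omega$ & The open orthant $(0,\infty)^5$\\
$\|\cdot\|$ & Euclidean norm of a vector, Frobenius norm of a matrix\\
\bottomrule
\end{tabular}
\end{center}

\section{Additional Algorithmic Details}\label{app:alg}

The algorithm computes an estimate $\hat\theta$ and outputs $\tau_{\hat\theta}$. Define
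\[
\gamma=\frac{\sech^4W}{1+W},\qquad\alpha=\frac{\gamma\sech^2W}{4m},\qquad B=\frac{4m^2}{\alpha^2},\qquad n_0=(2m+1)\big\lceil4e^{2W+1}m^2B\big\rceil .
\]
Thus $B\le Cm^4$ and $n_0\le Cm^7$. Fix $m_0=m_0(h,W)\ge5$ such that
\begin{equation}\label{eq:m0}
8m^{3/2}\cosh(h^2/W)^{-m}\le\alpha\qquad\text{for all }m\ge m_0 .
\end{equation}

\paragraph{Few sources ($5\le m<m_0$).}
For each $i$, choose a four-element set $A\ni i$. Let $\hat p_{A,\sigma}$ be the larger of $p_0=2^{-m}e^{-2mW}$ and the empirical frequency of $\{\lambda=\pm\lambda^{A,\sigma}\}$. Put $\hat v=-\sum_{\sigma\in\Lambda}\sigma\log\hat p_{A,\sigma}$. Let $\hat x$ minimize $\|\Phi(x)-\hat v\|$ over a grid of mesh $n^{-1/2}$ in $[h,mW]^5$. Take $\hat\theta_i$ to be the coordinate of $\hat x$ that corresponds to $i$. The grid has $O(n^{5/2})$ points.

\paragraph{Many sources ($m\ge m_0$).}
If $n<n_0$, return $\hat\theta=h\mathbf 1$. Otherwise, let $\mathcal K$ be the convex set of $m\times m$ matrices with nonnegative entries, diagonal entries at least $h$, and row sums at most $W$. We do not impose symmetry. For $w\in\mathcal K$ with rows $w_i$, let $\Gamma(w;y,\lambda)$ be the matrix whose $i$th row is
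\[
\big(\tanh(w_i\cdot\zeta^i)-\lambda_i\big)\,\zeta^i,
\]
where $\zeta^i$ is $\lambda$ with its $i$th entry replaced by $y$. Average over the label using the current weights:
\[
\widehat\Gamma(w;\lambda)=\sum_{y=\pm1}\frac{1+y\,\tau_{\diag(w)}(\lambda)}2\,\Gamma(w;y,\lambda).
\]
Form $2m+1$ disjoint batches of size $N=\lfloor n/(2m+1)\rfloor$. On a batch $\lambda^1,\dots,\lambda^N$, start from any fixed $w^1\in\mathcal K$ and iterate
\begin{equation}\label{eq:sgd}
w^{t+1}=\Pi_{\mathcal K}\Big(w^t-\frac1{\alpha t}\,\widehat\Gamma(w^t;\lambda^t)\Big),\qquad t=1,\dots,N,
\end{equation}
where $\Pi_{\mathcal K}$ is Euclidean projection. Return the coordinatewise median of the $2m+1$ vectors $\diag(w^{N+1})$. Each row is projected onto a simplex by sorting, so this takes $O(nm^2\log m)$ operations.

\section{Proofs}\label{app:proofs}

The lemmas used here are proved in Appendix~\ref{app:lemmas}. We first record a formula for the excess error. The loss of the soft label $\tanh s$ is $\log(1+e^{-2Ys})=\log2+g(s)-Ys$. Since $\E[Y\mid\lambda]=g'(\theta_Y+\theta\cdot\lambda)$, Taylor's formula gives
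\begin{equation}\label{eq:D}
\D(\theta+u)=\int_0^1(1-t)\,\E\big[\sech^2(\theta_Y+(\theta+tu)\cdot\lambda)\,(u\cdot\lambda)^2\big]\,dt .
\end{equation}
From $\sech^2\le1$ and $\sech^2(s+s')\le e^{2|s'|}\sech^2s$ we obtain
\begin{equation}\label{eq:Dbound}
\D(\theta+u)\le\tfrac12\|u\|_1^2\,\min\big\{1,\ \eta(\theta)\,e^{2\|u\|_1}\big\}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:id}}

Put $\theta_0=\theta_Y$ and $\bar\theta=(\theta_0,\dots,\theta_m)$, and let $S$ be the support of $\bar\theta$. Let $\mathcal Q$ be the span of $1$ and the products $\xi_i\xi_j$, as functions of $\xi=(\xi_0,\dots,\xi_m)\in\{\pm1\}^{m+1}$. Summing out $Y$ gives
\[
\log p(\xi_0\xi_1,\dots,\xi_0\xi_m)=g(\bar\theta\cdot\xi)+\text{const}+\sum_{i\ge1}\phi_i\xi_0\xi_i+\sum_{1\le i<j}\theta_{ij}\xi_i\xi_j .
\]
So a vector $\bar\theta'$ extends to a parameter with the same law of $\lambda$ if and only if
\begin{equation}\label{eq:inQ}
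g(\bar\theta\cdot\xi)-g(\bar\theta'\cdot\xi)\in\mathcal Q,
\end{equation}
and the extension is then unique. We must show that \eqref{eq:inQ} forces $\bar\theta'=\pm\bar\theta$ exactly when $|S|\ge5$.

Suppose $|S|\ge5$. Changing signs of coordinates of $\xi$ preserves $\mathcal Q$, so we may assume $\bar\theta\ge0$. Choose a four-element set $A\subset S$ and signs $\epsilon_j$ for $j\notin S$. In \eqref{eq:inQ}, substitute $(\sigma_1,\dots,\sigma_4)$ on $A$, $\xi_j=\sigma_5$ on $S\setminus A$, and $\xi_j=\epsilon_j\sigma_5$ off $S$. Multiply by $\sigma$ and sum over $\Lambda$. By \eqref{eq:cancel}, $\Phi(x)=\Phi(x')$ for
\[
x=\Big(\theta_A,\sum_{j\in S\setminus A}\theta_j\Big)\in\Omega,\qquad
x'=\Big(\theta'_A,\sum_{j\in S\setminus A}\theta'_j+\sum_{j\notin S}\epsilon_j\theta'_j\Big).
\]
Lemma~\ref{lem:inj} gives $x'=\pm x$. Any two indices in $S$ lie in a common set $A$, so $\theta'_S=\pm\theta_S$ with a single sign. The fifth coordinate then gives $\sum_{j\notin S}\epsilon_j\theta'_j=0$ for all choices of signs. Hence $\bar\theta'$ vanishes off $S$, and $\bar\theta'=\pm\bar\theta$.

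Suppose $|S|\le3$. An even function of at most three signs lies in $\mathcal Q$, so every $\bar\theta'$ with one nonzero entry satisfies \eqref{eq:inQ}. Finally, suppose $|S|=4$. Modulo $\mathcal Q$, the function $g(\bar\theta\cdot\xi)$ is a multiple of $\prod_{j\in S}\xi_j$. Negating two nonzero entries of $\bar\theta$ preserves this multiple and gives $\bar\theta'\ne\pm\bar\theta$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

A learner may ignore labels, so $\mathcal R_L(n)\le\mathcal R_U(n)$.

\paragraph{Upper bound for $5\le m<m_0$.}
Here $m$ is bounded in terms of $h$ and $W$. The exponent defining $\mu$ has absolute value at most $mW$, so $p_{A,\sigma}\ge p_0$. The logarithm is Lipschitz on $[p_0,1]$, so \eqref{eq:quint} gives $\E\|\hat v-\Phi(x^A)\|^2\le C/n$. Comparing $\hat x$ with the grid point nearest to $x^A$, we get
\[
\|\Phi(\hat x)-\Phi(x^A)\|\le2\|\hat v-\Phi(x^A)\|+Cn^{-1/2}.
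\]
By Lemma~\ref{lem:inj}, $\E\|\hat x-x^A\|^2\le C/n$. Then \eqref{eq:Dbound} gives $R^e\le C/n$, which is the claim in this range of $m$.

\paragraph{Upper bound for $m\ge m_0$ and $n<n_0$.}
We have $\log(1+x^2)\le x$ for $x\ge0$. By Lemma~\ref{lem:overlap},
\[
\D(h\mathbf1)\le\E\,e^{-Y(\theta_Y+h\mathbf1\cdot\lambda)}\le e^{-\kappa m}\le n_0\,e^{-\kappa m}/n .
\]

\paragraph{Upper bound for $m\ge m_0$ and $n\ge n_0$.}
Let $w^*\in\mathcal K$ have entries $w^*_{ii}=\theta_i$ and $w^*_{ij}=\theta_{ij}$.

\emph{Step 1: the mean update points toward $w^*$.} Fix $w\in\mathcal K$ and put $\beta=\diag(w)\in[h,W]^m$. With the true label in $\zeta^i$, we have $\E[\lambda_i\mid\zeta^i]=\tanh(w_i^*\cdot\zeta^i)$. Both $w_i\cdot\zeta^i$ and $w_i^*\cdot\zeta^i$ lie in $[-W,W]$. Therefore
\begin{align*}
\langle\E\,\Gamma(w;Y,\lambda),w-w^*\rangle
&=\sum_i\E\big[\big(\tanh(w_i\cdot\zeta^i)-\tanh(w_i^*\cdot\zeta^i)\big)\,(w_i-w_i^*)\cdot\zeta^i\big]\\
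&\ge\sech^2W\sum_i\E\big((w_i-w_i^*)\cdot\zeta^i\big)^2\ \ge\ 2\alpha\|w-w^*\|^2 .
\end{align*}
The last step is Lemma~\ref{lem:var}, since $u\cdot\zeta^i=Y(u_i+\sum_{j\ne i}u_jZ_j)$ for any $u$.

The entries of $\Gamma$ lie in $[-2,2]$, so $\|\Gamma\|\le2m$ and $\|\widehat\Gamma\|\le2m$. Replacing $\tau_\beta$ by $\tau_\theta$ in the definition of $\widehat\Gamma$ gives $\E[\Gamma\mid\lambda]$. By Lemma~\ref{lem:overlap} and \eqref{eq:m0},
\begin{align*}
\|\E\,\widehat\Gamma(w;\lambda)-\E\,\Gamma(w;Y,\lambda)\|
&\le2m\,\E|\tau_\beta-\tau_\theta|\le2m\|\beta-\theta\|_1\int_0^1\eta(\theta+t(\beta-\theta))\,dt\\
&\le8m^{3/2}\cosh(h^2/W)^{-m}\|w-w^*\|\le\alpha\|w-w^*\| .
\end{align*}
Hence
\begin{equation}\label{eq:mono}
\langle\E\,\widehat\Gamma(w;\lambda),w-w^*\rangle\ge\alpha\|w-w^*\|^2\qquad\text{for all }w\in\mathcal K .
\end{equation}

\emph{Step 2: one batch.} Let $e_t=\E\|w^t-w^*\|^2$. The projection in \eqref{eq:sgd} does not increase the distance to $w^*$, and $\lambda^t$ is independent of $w^t$. So \eqref{eq:mono} gives
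\[
e_{t+1}\le(1-2/t)\,e_t+B/t^2 .
\]
Thus $e_2\le B$. Since $\frac{t-2}{t-1}+\frac1t\le1$ for $t\ge2$, induction gives $e_{t+1}\le B/t$. Each batch therefore estimates $\theta$ with mean squared error at most $\nu:=B/N$. By the choice of $n_0$,
\begin{equation}\label{eq:nu}
\nu\le Cm^5/n\qquad\text{and}\qquad4m^2\nu\le e^{-2W-1}.
\end{equation}

\emph{Step 3: the median.} Let $r=\|\hat\theta-\theta\|_\infty$, so that $r\le W$. If $r>s$, then at least $m+1$ batches have error greater than $s$. By independence and Markov's inequality,
\[
\Pr(r>s)\le\binom{2m+1}{m+1}\Big(\frac\nu{s^2}\Big)^{m+1}\le\Big(\frac{4\nu}{s^2}\Big)^{m+1}.
\]
Integrating gives $\E r^2\le4\nu(1+1/m)\le8\nu$. Splitting at $r=1/m$ and using \eqref{eq:nu},
\[
\E[r^2e^{2mr}]\le8e^2\nu+W^2e^{2mW}(4m^2\nu)^{m+1}\le8e^2\nu+4W^2m^2e^{-m}\nu\le C\nu .
\]
Finally, \eqref{eq:Dbound} and Lemma~\ref{lem:overlap} give
\[
R^e\le\tfrac12m^2\,\eta(\theta)\,\E[r^2e^{2mr}]\le Cm^7e^{-\kappa m}/n .
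\]

\paragraph{Lower bound.}
We use Le Cam's two-point method. Consider two models with vote laws $p^0,p^1$ and posterior means $\tau^0,\tau^1$. By Pinsker's inequality, a fixed predictor $\widetilde Y$ has excess error at least $\frac12\sum_\lambda p^k(\lambda)(\widetilde Y(\lambda)-\tau^k(\lambda))^2$ under model $k$. So its two excess errors sum to at least
\begin{equation}\label{eq:two}
\frac14\sum_\lambda\min\{p^0(\lambda),p^1(\lambda)\}\,\big(\tau^0(\lambda)-\tau^1(\lambda)\big)^2 .
\end{equation}
Take zero couplings and the weights $h\mathbf1$ and $h\mathbf1+(\Delta,0,\dots,0)$, where $\Delta=\min\{1,W-h\}/\sqrt n$. Both models lie in $\Theta_m$. At least $\binom m{\lfloor m/2\rfloor}\ge2^m/(2\sqrt m)$ vote vectors satisfy $|\sum_i\lambda_i|\le1$. For these vectors $|\theta\cdot\lambda|\le W$ in both models, so
\[
p^k(\lambda)\ge\frac{e^{-W}}{2^m\cosh W\cosh^{m-1}h}\ge e^{-2W}2^{-m}e^{-\kappa m},
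\qquad|\tau^0(\lambda)-\tau^1(\lambda)|\ge\Delta\sech^2(2W).
\]
Thus \eqref{eq:two} is at least $c\,m^{-1/2}e^{-\kappa m}/n$.

The two laws of $(Y,Z)$ differ only in the law of $Z_1$, and their divergence is at most $\Delta^2/2$ because $g''\le1$. The two laws of the labeled dataset are therefore within $\sqrt{n\Delta^2/4}\le1/2$ in total variation. Their pointwise minimum has mass at least $1/2$. Integrating against it shows that the two expected excess errors of any learner sum to at least half of \eqref{eq:two}. This proves the lower bound on $\mathcal R_L(n)$.

\paragraph{The case $m\le4$ and $\theta_Y=0$.}
The even function $g(\theta\cdot\lambda)$ is a combination of $1$, the products $\lambda_i\lambda_j$ and, if $m=4$, the product $\lambda_1\lambda_2\lambda_3\lambda_4$. The coefficients are continuous in $\theta$. Fix an interior point of $\Theta_m$. Arbitrarily near its weights there are $\theta'\ne\theta''$ with the same quartic coefficient. Indeed, for $m\le3$ there is no condition, and a continuous real function on an open subset of $\R^4$ is never injective.

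Give $\theta'$ the couplings of the interior point. Give $\theta''$ the same couplings plus the quadratic coefficients of $g(\theta'\cdot\lambda)-g(\theta''\cdot\lambda)$. When $\theta'$ and $\theta''$ are close enough to the original weights, both models lie in $\Theta_m$. They have the same law of $\lambda$ and different posteriors. So for every $n$, the two excess errors of any unlabeled learner sum to at least \eqref{eq:two}, which is positive. \qed

\subsection{Proof of Theorem \ref{thm:const}}

For fixed $m\ge5$ and $\theta_Y$, there is a finite $L$ such that
\begin{equation}\label{eq:lip}
\|\vartheta'-\vartheta''\|\le L\,\|p_{\vartheta'}-p_{\vartheta''}\|_1\qquad\text{for all }\vartheta',\vartheta''\in\Theta^+ .
\end{equation}
Indeed, all cell probabilities are bounded below on $\Theta^+$. So \eqref{eq:quint} and Lemma~\ref{lem:inj} show that the weights are a Lipschitz function of $p$. The couplings are the quadratic coefficients of $\log p(\lambda)-g(\theta_Y+\theta\cdot\lambda)$, so they are Lipschitz in $p$ as well. Since $\Theta_m$ lies in the interior of $\Theta^+$, \eqref{eq:lip} implies that the derivative of $\vartheta\mapsto p_\vartheta$ is injective on $\Theta_m$. Hence $I_U\succ0$.

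\paragraph{Part (a).}
The sufficient statistic is $T=((Z_i)_i,(Z_iZ_j)_{i<j})$, and $Z_iZ_j=\lambda_i\lambda_j$ is observed. We have $I_L=\Cov(T)$ and $I_U=\Cov(\E[T\mid\lambda])$, so $M=\E\Cov(T\mid\lambda)\succeq0$. Let $v=(u,(u_{ij}))$ be any direction, with $u\in\R^m$ and $u_{ij}=u_{ji}$. By Lemma~\ref{lem:overlap},
\begin{equation}\label{eq:M}
v^\top Mv=\E\big[\sech^2(\theta_Y+\theta\cdot\lambda)(u\cdot\lambda)^2\big]\le4m^2e^{-\kappa m}\|u\|_\infty^2 .
\end{equation}
For every $i$, Lemma~\ref{lem:var} gives
\[
v^\top I_Lv\ge\E\Var(v\cdot T\mid Z_{-i})\ge\sech^2W\ \E\Big(u_i+\sum_{j\ne i}u_{ij}Z_j\Big)^2\ge2\alpha u_i^2 .
\]
So $M\preceq C_1m^3e^{-\kappa m}I_L$ with $C_1=C_1(h,W)$. If $C_1m^3e^{-\kappa m}\le1/2$, it follows that $I_L\preceq(1+2C_1m^3e^{-\kappa m})I_U$. Only finitely many $m$ remain. For each of them, $I_L$ and $I_U$ are continuous and positive definite on the compact set of pairs $(\theta_Y,\vartheta)\in[-W,W]\times\Theta_m$. Enlarging $C$ covers these cases.

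\paragraph{Parts (b) and (c).}
Let $\hat p$ be the empirical law of the votes and $\hat\vartheta=\hat\vartheta^U$. By Pinsker's inequality and the definition of $\hat\vartheta$,
\[
\tfrac12\|\hat p-p_{\hat\vartheta}\|_1^2\le\KL(\hat p\|p_{\hat\vartheta})\le\KL(\hat p\|p_\vartheta)\le\sum_\lambda\frac{(\hat p(\lambda)-p_\vartheta(\lambda))^2}{p_\vartheta(\lambda)} .
\]
With \eqref{eq:lip}, this bounds $\|\hat\vartheta-\vartheta\|$ by a fixed multiple of $\|\hat p-p_\vartheta\|$. So every moment of $\sqrt n(\hat\vartheta-\vartheta)$ is bounded in $n$. The same argument applies to $\hat\vartheta^L$, since $\vartheta$ is a linear function of $\log\Pr(Y,\lambda)$.

In a smooth model with positive probabilities on a finite set, a consistent maximum likelihood estimator at an interior point with information $I\succ0$ satisfies $\sqrt n(\hat\vartheta-\vartheta)\Rightarrow\mathcal N(0,I^{-1})$ \citep[Theorem 5.39]{vdv}. Let $F$ be smooth on $\Theta^+$ with $F(\vartheta)=0$ and $\nabla F(\vartheta)=0$. Taylor expansion and the moment bounds give
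\begin{equation}\label{eq:delta}
n\,\E F(\hat\vartheta)\to\tfrac12\tr\big(\nabla^2F(\vartheta)\,I^{-1}\big),
\end{equation}
with $I=I_L$ or $I=I_U$. By \eqref{eq:D} and \eqref{eq:M}, the Hessian of $\D$ at the truth is $M$. This proves (b).

For (c), take $F(\vartheta')=\sum_i\KL(\mu_i\|\mu_i')$, where $\mu'$ is the law of $Z$ under $\vartheta'$. Its Hessian at $\vartheta$ is $\sum_i\nabla a_i\nabla a_i^\top/(1-a_i^2)$. The vector $\nabla a_i=\Cov(T,Z_i)$ is the $i$th column of $I_L$. Part (a) gives $I_U^{-1}\preceq(1+\delta_m)I_L^{-1}$, so
\[
\nabla a_i^\top I_U^{-1}\nabla a_i\le(1+\delta_m)(I_L)_{ii}=(1+\delta_m)(1-a_i^2).
\]
By \eqref{eq:delta}, $\lim n\,\Est\le(1+\delta_m)m/2$. Now apply \eqref{eq:decomp}. \qed

\subsection{Proof of Corollary \ref{cor:value}}

Let $\ell_L$ and $\ell_U$ be the limits in Theorem~\ref{thm:const}(b). They are positive because $M\succeq0$ and $M\ne0$. By part (a), $1\le\ell_U/\ell_L\le1+\delta_m$.

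For each $k$ we have $R_L^e(k)>0$. Indeed, with positive probability every sample has $Z=\mathbf1$, and then $\hat\theta^L=2W\mathbf1\ne\theta$. Since $R_U^e(n)\to0$, it follows that $f(n)\to\infty$. The inequality $R_L^e(f(n))\le R_U^e(n)$ then gives $f(n)\ge(1-o(1))\,n\ell_L/\ell_U$. Conversely, for any $\epsilon>0$ and all large $n$, the choice $n_L=\lceil(1+\epsilon)n\ell_L/\ell_U\rceil$ satisfies $R_L^e(n_L)\le R_U^e(n)$. Hence $V(n)\to\ell_U/\ell_L$. \qed

\subsection{Proof of Corollary \ref{cor:impute}}

The votes have the same law under $P_n$ and $\widehat P_n$. Given the votes, the labels are independent under both. By the chain rule, $\KL(P_n\|\widehat P_n)$ is the sum over $t$ of the expected divergence between signs with means $\tau_\theta(\lambda^t)$ and $\tau_{\hat\theta}(\lambda^t)$. The estimate used at $t$ is independent of $\lambda^t$, so this term is the excess error of a learner trained on at least $n/3$ points. By Theorem~\ref{thm:main}, each of the $n$ terms is at most $3Cm^7e^{-\kappa m}/n$. \qed

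\section{Auxiliary Lemmas}\label{app:lemmas}

Let $G(s)=\int_0^sg$, which is odd, and define
\begin{equation}\label{eq:Psi}
\Psi(x)=-\sum_{\sigma\in\Lambda}G(\sigma\cdot x)=-\frac12\sum_{\sigma\in\{\pm1\}^5}\sigma_1\cdots\sigma_5\,G(\sigma\cdot x).
\end{equation}
Then $\Phi=\nabla\Psi$. The function $\Psi$ is real analytic on $\R^5$, symmetric, and odd in each coordinate.

\begin{lemma}[Log-concavity]\label{lem:logc}
On $\Omega$, the function $\Psi$ is positive, $-\log\Psi$ is strictly convex, and $\Phi_i+\Phi_j>0$ for all $i\ne j$. Near the origin, $\Psi(x)=32\,x_1\cdots x_5\,(1+O(\|x\|^2))$.
\end{lemma}

\begin{proof}
Let $f_0=-G^{(4)}=2\sech^2\cdot\tanh$. This function is odd, and it is positive and log-concave on $(0,\infty)$. For $k=1,\dots,4$, define
\[
f_k(s)=\int_{s-x_k}^{s+x_k}f_{k-1}(r)\,dr,
\]
which also depends on $x_1,\dots,x_k$. Carrying out the four integrations gives $f_4(x_5)=\Psi(x)$. Each $f_k$ is odd in $s$. So for positive $s,x_1,\dots,x_k$,
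\[
f_k(s)=\int_0^\infty f_{k-1}(r)\,\mathbf1\{|s-x_k|\le r\le s+x_k\}\,dr>0 .
\]
The constraint defines a convex set of triples $(r,s,x_k)$. By the theorem of \citet{prekopa}, integrating a log-concave function over one variable gives a log-concave function of the others. By induction, $f_k$ is jointly log-concave in $(s,x_1,\dots,x_k)\in(0,\infty)^{k+1}$. Thus $-\log\Psi$ is convex on $\Omega$.

Suppose it were affine on a segment. By analyticity it would be affine on the whole intersection of that line with $\Omega$. This intersection has a finite endpoint on $\partial\Omega$, where $\Psi=0$, which is a contradiction. So the convexity is strict.

Next, $\Phi_4(x)+\Phi_5(x)=2f_3(x_4+x_5)>0$, and the other pairs follow by symmetry. Finally, $\Psi/(x_1\cdots x_5)$ is analytic and even in each coordinate. Its value at $0$ is $2\cdot2^4$, because $f_0(r)=2r+O(r^3)$.
\end{proof}

\begin{lemma}[Jacobian]\label{lem:det}
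Formula \eqref{eq:det} holds. In particular, $\nabla\Phi$ is nonsingular on $\Omega$.
\end{lemma}

\begin{proof}
Write $J=\nabla\Phi=-\sum_{\sigma\in\Lambda}\sigma\sigma^\top\tanh(\sigma\cdot x)$. Each summand has rank at most one, so $\det J$ is affine in each of the 16 numbers $\tanh(\sigma\cdot x)$. Hence
\[
F(x)=\det J(x)\prod_{\sigma\in\Lambda}\cosh(\sigma\cdot x)
\]
extends to an entire function on $\mathbb C^5$. Fix positive $x_1,\dots,x_4$ such that $s_\epsilon=\sum_{i\le4}\epsilon_ix_i\ne0$ for all $\epsilon\in\{\pm1\}^4$. Regard $z=x_5$ as a complex variable.

\emph{Zeros.} By \eqref{eq:Psi}, for $j,k\le4$,
\[
J_{jk}=-\frac12\sum_{\epsilon\in\{\pm1\}^4}\epsilon_1\epsilon_2\epsilon_3\epsilon_4\,\epsilon_j\epsilon_k\big[\tanh(s_\epsilon+z)-\tanh(s_\epsilon-z)\big].
\]
Let $z_0$ be a zero of $\sinh2z$, so that $2z_0\in\mathrm i\pi\mathbb Z$. The poles of $\tanh$ are purely imaginary and $s_\epsilon\ne0$, so all entries of $J$ are holomorphic near $z_0$. Since $\tanh$ has period $\mathrm i\pi$, the upper left $4\times4$ block vanishes at $z_0$. Every term in the expansion of a $5\times5$ determinant contains at least three entries of this block. Therefore $F/\sinh^32z$ is entire in $z$.

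\emph{Growth.} As $\operatorname{Re}z\to\pm\infty$, we have $\tanh(\sigma\cdot x)=\pm\sigma_5+O(e^{-2|\operatorname{Re}z|})$, uniformly in $\operatorname{Im}z$. By \eqref{eq:cancel}, $\sum_{\sigma\in\Lambda}\sigma_5\,\sigma\sigma^\top=0$. Thus $J=O(e^{-2|\operatorname{Re}z|})$ and $\det J=O(e^{-10|\operatorname{Re}z|})$. The product of 16 hyperbolic cosines is $O(e^{16|\operatorname{Re}z|})$, so $F=O(e^{6|\operatorname{Re}z|})$.

It follows that $F/\sinh^32z$ is bounded for large $|\operatorname{Re}z|$. It is entire and has period $2\pi\mathrm i$, so it is bounded everywhere, and it is constant by Liouville's theorem. By continuity in $x_1,\dots,x_4$, the function $F(x)/\prod_i\sinh^3(2x_i)$ on $\Omega$ does not depend on $x_5$. It is symmetric, so it is constant.

To find the constant, let $x=t\mathbf1$ with $t\to0$. By Lemma~\ref{lem:logc} and analyticity, $J=32t^3(\mathbf1\mathbf1^\top-I)+O(t^5)$. So $F\sim4\cdot32^5t^{15}=2^{27}t^{15}$, while $\sinh^{15}(2t)\sim2^{15}t^{15}$. The constant is $2^{12}$. The identity extends from $\Omega$ to $\R^5$ by analyticity.
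\end{proof}

\begin{lemma}[Global inversion]\label{lem:inj}
If $x\in\Omega$, $x'\in\R^5$ and $\Phi(x')=\Phi(x)$, then $x'=\pm x$. For every compact $K\subset\Omega$ there is a finite $L_K$ such that $\|x-x'\|\le L_K\|\Phi(x)-\Phi(x')\|$ for all $x,x'\in K$.
\end{lemma}

\begin{proof}
Let $v=\Phi(x)=\Phi(x')$. By Lemma~\ref{lem:logc}, $v_i+v_j>0$ for all $i\ne j$. In particular $v\ne0$.

\emph{Reduction to $x'\in\Omega$.} The component $\Phi_i$ is even in the $i$th coordinate and odd in each of the others. If some coordinate of $x'$ were zero, four components of $v$ would vanish, which is impossible. Since $\Phi(-x')=\Phi(x')$, we may negate $x'$ so that its sign vector $\epsilon$ lies in $\Lambda$. Then $v_i=\epsilon_i\Phi_i(|x'|)$, where $|x'|\in\Omega$ is the vector of absolute values. If $\epsilon_i=\epsilon_j=-1$ for some $i\ne j$, Lemma~\ref{lem:logc} gives $v_i+v_j<0$, a contradiction. The number of negative signs is even, so it is zero and $x'\in\Omega$.

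\emph{Injectivity on $\Omega$.} For $s>0$, define $\psi_s(y)=-\log\Psi(y)+s\,v\cdot y$ on $\Omega$, and $\psi_s=+\infty$ elsewhere. This function is strictly convex on $\Omega$. It is lower semicontinuous on $\R^5$ because $\Psi$ vanishes on $\partial\Omega$. A point $y\in\Omega$ minimizes it if and only if
\begin{equation}\label{eq:crit}
\Phi(y)=s\,\Psi(y)\,v .
\end{equation}
Put $s_0=1/\Psi(x)$ and $s_1=1/\Psi(x')$. Then $x$ and $x'$ are the unique minimizers of $\psi_{s_0}$ and $\psi_{s_1}$. If $s_0=s_1$, then $x=x'$. Otherwise we may assume $s_0<s_1$, and we derive a contradiction.

If a lower semicontinuous proper convex function has one nonempty bounded sublevel set, then all its sublevel sets are bounded \citep[Corollary 8.7.1]{rock}. So the sublevel sets of $\psi_{s_0}$ and $\psi_{s_1}$ are compact subsets of $\Omega$. Let $b=\max\{\psi_{s_0}(x),\psi_{s_1}(x)\}$. For $s\in[s_0,s_1]$, the function $\psi_s$ is a convex combination of these two, so
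\[
x\in\{\psi_s\le b\}\subset\{\psi_{s_0}\le b\}\cup\{\psi_{s_1}\le b\}.
\]
Thus $\psi_s$ has a unique minimizer $y_s$, and all these minimizers lie in one compact subset of $\Omega$. Compactness and uniqueness imply that $s\mapsto y_s$ is continuous. It is injective by \eqref{eq:crit}, since $v\ne0$.

Let $r(s)=s\,\Psi(y_s)$, so that $\Phi(y_s)=r(s)v$. The function $r$ is continuous and $r(s_0)=r(s_1)=1$. It therefore has an extremum at an interior point $s^*$, and it is not injective on any neighborhood of $s^*$. Hence $\Phi$ is not injective on any neighborhood of $y_{s^*}$. This contradicts Lemma~\ref{lem:det} and the inverse function theorem.

So $\Phi$ is a diffeomorphism from $\Omega$ onto an open set. Its inverse is locally Lipschitz, and hence Lipschitz on the compact set $\Phi(K)$.
\end{proof}

\begin{lemma}[Overlap of the classes]\label{lem:overlap}
Let $\vartheta\in\Theta_m$ and $t\in[0,1]$, and suppose $0\le t\beta_i\le\theta_i$ for all $i$. Then
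\[
\E\,e^{-tY(\theta_Y+\beta\cdot\lambda)}\le\prod_i\frac1{\cosh(t\beta_i)} .
\]
Consequently $\eta(\theta)\le4e^{-\kappa m}$, and $\eta(\beta)\le4\cosh(h^2/W)^{-m}$ for all $\beta\in[h,W]^m$.
\end{lemma}

\begin{proof}
Put $u=t\beta$. Since $Y$ and $Z$ are independent, the left side equals $\E e^{-t\theta_YY}\,\E e^{-u\cdot Z}$. The first factor is $\cosh((1-t)\theta_Y)/\cosh\theta_Y\le1$.

Let $\E'$ refer to the Ising law with fields $\theta-u$ and the same couplings. Comparing partition functions gives $\E e^{-u\cdot Z}=1/\E'e^{u\cdot Z}$. Griffiths' first inequality \citep{ks} states that $\E'\prod_{i\in S}Z_i\ge0$ for every $S$ when all fields and couplings are nonnegative. Expanding the product,
\[
\E'e^{u\cdot Z}=\E'\prod_i(\cosh u_i+Z_i\sinh u_i)\ge\prod_i\cosh u_i .
\]
For the bounds on $\eta$, use $\sech^2s\le4e^{-2|s|}\le4e^{-tYs}$. Take $t=1$ for $\beta=\theta$, and $t=h/W$ for $\beta\in[h,W]^m$.
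\end{proof}

\begin{lemma}[Variance of linear statistics]\label{lem:var}
Let $\vartheta\in\Theta_m$. For every $u\in\R^m$ and every $i$,
\[
\Var(u\cdot Z)\ge\gamma\|u\|^2\qquad\text{and}\qquad\E\Big(u_i+\sum_{j\ne i}u_jZ_j\Big)^2\ge\frac\gamma{2m}\|u\|^2 .
\]
\end{lemma}

\begin{proof}
Let $b_j=\theta_j+\sum_{k\ne j}\theta_{jk}Z_k$ and $U_j=Z_j-\tanh b_j$. Then $|b_j|\le W$ and $\E[U_j\mid Z_{-j}]=0$. Any function of $Z$ can be written as $F=F_0+Z_jF_1$, where $F_0$ and $F_1$ depend only on $Z_{-j}$. In this notation,
\[
\E[U_jF]=\E[\sech^2(b_j)\,F_1].
\]
It follows that $\E[U_jZ_k]=0$ and $|\E[U_jU_k]|\le\theta_{jk}$ for $j\ne k$, while $\E[U_jZ_j]=\E U_j^2\in[\sech^2W,1]$. Therefore
\[
\Cov(u\cdot U,\,u\cdot Z)\ge\sech^2W\,\|u\|^2,\qquad\Var(u\cdot U)\le(1+W)\|u\|^2 .
\]
The Cauchy--Schwarz inequality gives the first claim.

For the second, let $\bar u=u_i+\sum_{j\ne i}u_ja_j$. By the first claim and $\gamma\le1$, the expectation is at least $\gamma(\bar u^2+\|u_{-i}\|^2)$. Since $|a_j|\le1$, Cauchy--Schwarz gives $u_i^2\le m(\bar u^2+\|u_{-i}\|^2)$. Hence $\|u\|^2\le2m(\bar u^2+\|u_{-i}\|^2)$, which completes the proof.
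\end{proof}

\end{document}
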